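# Convergence per Round of Asynchronous Subspace Correction Methods for Convex Optimization Problems, Uniformly in the Ordering and the Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

A differentiable convex functional on a reflexive Banach space is minimized, without constraints, by subspace corrections that arrive in any order and are computed from arbitrarily old iterates. The functional has growth of order $p$ and smoothness of order $q$, $1<q\le p$, and the decomposition is stable. Progress is counted in rounds, during which the subspaces deliver fresh corrections. We study an averaged parallel method, and a successive method supplemented by at most three exact line searches per correction on average. The error after $n$ rounds is $O(n^{-p(q-1)/(p-q)})$ if $p>q$ and decays geometrically if $p=q$, uniformly over all orderings, delays and round lengths. For the successive method, the number $m$ of subspaces enters only through the constants in the assumptions, the number of simultaneous solves and a power of $\log m$. The logarithm is absent under the hypotheses of Tai and Xu with $p>q$.

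## 1 Introduction

Domain decomposition and multigrid methods can both be analysed as subspace correction methods [21]. Tai and Xu [18] carried this analysis over to convex functionals with convexity of order $p$ and smoothness of order $q$. They treat a parallel method which waits for all subspaces, and a successive method which visits them cyclically. For both they prove geometric convergence if $p=q$, and the rate $O(n^{-q(q-1)/((p-q)(p+q-1))})$ if $p>q$.

Park [12] raised the exponent of the synchronous parallel method to $p(q-1)/(p-q)$. Jiang, Park and Xu [8] obtained the same exponent in expectation when the subspaces are drawn independently at random. For the cyclic method, see [1] for constrained problems and [13] for the sharp contraction factor in composite quadratic problems. Each of these results prescribes the schedule of the corrections.

Without a schedule, the classical methods lose their guarantees. Convergence of relaxation under arbitrary delays rests on a maximum norm contraction [2], [3]. Even without delays, exact corrections for a quadratic functional can fail to converge in norm if the order is arbitrary [9]. The work closest to ours is that of Tai and Tseng [17]. They prove a linear rate for strongly convex problems, constraints included, when the delays are bounded and the step is small in terms of the bound. Unbounded delays are allowed for block gradient steps in [16], [20], with steps that depend on the delays, and in [19], with random blocks that are independent of the delays.

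Here we show that the exponent $p(q-1)/(p-q)$ can be had with no schedule, provided the successive method is supplemented by line searches towards suitably chosen earlier iterates. The main result, Theorem 3.7, holds under assumptions implied by those of [18] and has the following features.

- The algorithm has no parameters. The ordering and the delays may be chosen by an adversary, and one bound per round covers all choices, however long the rounds are.
- A round need only involve a stable subfamily of the subspaces. This subfamily may be unknown and may change, so a redundant subspace can be slow or can fail altogether.
- Apart from the constants in the assumptions, the bound contains the number $P\le m$ of simultaneous solves and a power of $\log m$. Under the hypotheses of [18], the logarithm disappears if $p>q$, and $P$ disappears if $p=q=2$.

Theorem 3.3 is a simpler companion result. It extends the parallel method of [18] to arbitrary delays, with unchanged relaxation parameters and no line searches. In the appendix we show that the exponent is sharp for both algorithms when $q\le2$. We also show that, for $p=q=2$, the one-round estimate is false without the added searches or without the logarithm. Throughout, updates are applied one at a time and each local solve reads a single earlier iterate. Constraints and momentum are not considered.

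Several ingredients come from earlier work. Averaging the latest results of all processors, and counting rounds, were used for sums of functions by Mishchenko, Iutzeler and Malick [10]. A line search after each sweep goes back to Gearhart and Koshy [5]. Lemma 3.1 adapts a standard inequality, applied to block minimization in [7]. Lemma 3.6 is the bisection argument of Rademacher and Menshov and of Christ and Kiselev [4]; the resulting logarithm is familiar from quadratic problems [6], [11], [15]. The new ingredient is the rule that selects the earlier iterates, together with Lemma 3.5. It makes the gradient a Hölder continuous function of the energy decrease. For orthogonal projections in quasi-periodic order, an inequality of this type is due to Sakai [14].

## 2 The minimization problem and two asynchronous methods

Let $V$ be a real reflexive Banach space and let $F:V\to\mathbb R$ be convex, continuous and Gateaux differentiable. We solve

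$$\min_{v\in V}F(v) \tag{1}$$

using a decomposition into closed subspaces,

$$V=V_1+V_2+\cdots+V_m . \tag{2}$$

The updates are numbered $k=1,2,\dots$. The indices $\rho_i(k)$, $\rho(k)$ and $i(k)$ below are arbitrary and may depend on the iterates. If a minimizer is not unique, any one may be taken.

**Algorithm 2.1** *[An asynchronous parallel method].*

1. *Choose $u^0\in V$ and $\alpha_1,\dots,\alpha_m>0$ with $\alpha_0=1-\sum_{i=1}^m\alpha_i\ge0$.*
2. *For $k\ge1$ and $i=1,\dots,m$, let $0\le\rho_i(k)<k$ and let $z_i^k$ minimize $F$ over $u^{\rho_i(k)}+V_i$.*
3. *Set*
$$u^k=\alpha_0u^{k-1}+\sum_{i=1}^m\alpha_iz_i^k . \tag{3}$$

In practice $z_i^k$ is the latest result delivered for $V_i$. If $\rho_i(k)=k-1$, this is the parallel method of [18].

For the second method we record the energy decrease achieved so far,

$$\omega(v)=F(u^0)-F(v),\qquad \omega_k=\omega(u^k).$$

A *dyadic interval* is a set $J=[l2^j,(l+1)2^j)$ with integers $l\ge0$ and $j\in\mathbb Z$. Its length is $|J|$. For $0\le a<b$, let $J(a,b)$ be the smallest dyadic interval containing $a$ and $b$. Then $a$ lies in its left half and $b$ in its right half. If $J$ contains some $\omega_l$, let

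$$\ell(J)=\min\{l:\ \omega_l\in J\}.$$

**Algorithm 2.2** *[An asynchronous successive method].*

1. *Choose $u^0\in V$. For $k\ge1$, perform steps 2–4.*
2. *Let $i(k)\in\{1,\dots,m\}$ and $0\le\rho(k)<k$. Let $e^k$ minimize $F(u^{\rho(k)}+e)$ over $e\in V_{i(k)}$.*
3. *Let $y$ minimize $F$ over the union of the segment $[u^{k-1},u^{\rho(k)}+e^k]$ and the line $u^{k-1}+\mathbb Re^k$. If $F(y)=F(u^{k-1})$, set $u^k=u^{k-1}$ and skip step 4.*
4. *Set $c=k-1$. As long as $c'=\ell\big(J(\omega_{k-1},\omega(y))\big)$ differs from $c$, set $c=c'$ and replace $y$ by a minimizer of $F$ on the segment $[u^c,y]$. Then set $u^k=y$.*

Without delay, that is, for $\rho(k)=k-1$, one may take $y=u^{k-1}+e^k$ in step 3. Step 4 is then the only addition to the successive method of [18]. In every case $\omega_k$ is nondecreasing, and $\omega_k=\omega_l$ implies $u^k=u^l$.

## 3 Global convergence of the two methods

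### 3.1 Assumptions on $F$

Fix exponents $1<\sigma\le q\le p<\infty$, and denote conjugate exponents by primes. Let $u$ solve (1), and write

$$d(v)=F(v)-F(u),\qquad d_k=d(u^k),\qquad g_k=F'(u^k),\qquad B=\{v:\ d(v)\le d_0\}.$$

We suppose $d_0>0$ and assume that, for some $K>0$,

$$\frac Kp\|v-u\|^p\le d(v),\qquad\forall v\in B. \tag{4}$$

Then $B$ is convex and weakly compact. Hence all the minimizers in §2 exist, and all iterates lie in $B$. By (4), a bound for $d_k$ also bounds $\|u^k-u\|$. We shall use the Bregman distance

$$D(x,y)=F(x)-F(y)-\langle F'(y),x-y\rangle\ge0 .$$

### 3.2 Assumptions on the decomposition

Fix $C_1>0$. A set $S\subset\{1,\dots,m\}$ is called *stable* if every $v\in V$ can be written as

$$v=\sum_{i\in S}v_i,\qquad v_i\in V_i,\qquad\Big(\sum_{i\in S}\|v_i\|^\sigma\Big)^{1/\sigma}\le C_1\|v\| . \tag{5}$$

We assume that $\{1,\dots,m\}$ is stable. We also assume that, for some $C_2>0$,

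$$D\Big(w+\sum_{i=1}^mv_i,\ w\Big)\le\frac{C_2}q\Big(\sum_{i=1}^m\|v_i\|^\sigma\Big)^{q/\sigma},\qquad w\in B,\ v_i\in V_i . \tag{6}$$

This is required only when the right side is at most $q'\bar d$. Here $\bar d=d_0$ for Algorithm 2.2, and $\bar d=d_0/\alpha_{\min}$ with $\alpha_{\min}=\min_{1\le i\le m}\alpha_i$ for Algorithm 2.1.

The hypotheses of [18] imply ours, with the same $K,C_1,C_2$ and with $\sigma=p/(p-q+1)$. This $\sigma$ satisfies

$$\frac1\sigma-\frac1q=\frac{(p-q)(q-1)}{pq}\ge0 .$$

Indeed, (4) and (5) follow from [18, (12), (14)]. To get (6), put $v=\sum_iv_i$ and apply [18, (15)] with $u_i=tv_i$ and $w_{ij}=w+t\sum_{l<i}v_l$. The sum over $i$ telescopes, and since $\sigma\le p$ we obtain

$$\langle F'(w+tv)-F'(w),v\rangle\le C_2t^{q-1}\Big(\sum_i\|v_i\|^\sigma\Big)^{q/\sigma}.$$

Integration over $0\le t\le1$ gives (6).

For $g\in V'$, let $\|g\|_i$ be the norm of the restriction of $g$ to $V_i$, and put

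$$|g|_S=\Big(\sum_{i\in S}\|g\|_i^{\sigma'}\Big)^{1/\sigma'},\qquad |g|=|g|_{\{1,\dots,m\}} .$$

We shall need the constants

$$\theta=\frac1{q'},\qquad r=\frac{q(p-1)}{p(q-1)},\qquad\gamma=(q')^{\theta}C_2^{1/q},\qquad\kappa=\Big(\gamma\, C_1\Big(\frac pK\Big)^{1/p}\Big)^{q'} . \tag{7}$$

Note that $\theta\sigma'\ge1$.

**Lemma 3.1** *Let $x\in B$. If $D(x,y)\le\bar d$, then*

$$|F'(x)-F'(y)|\le\gamma D(x,y)^\theta . \tag{8}$$

*If $y$ minimizes $F$ over a convex set containing $x$, then*

$$|F'(x)-F'(y)|\le\gamma\,(F(x)-F(y))^\theta . \tag{9}$$

*If $S$ is stable, then*

$$d(x)^r\le\kappa\,\big(|F'(x)|_S/\gamma\big)^{q'} . \tag{10}$$

*Proof.* Let $t>0$ satisfy $C_2t^q\le q'\bar d$, and let $v=\sum v_i$ with $\sum\|v_i\|^\sigma\le t^\sigma$. By convexity and (6),

$$F(y)+\langle F'(y),x-v-y\rangle\le F(x-v)\le F(x)-\langle F'(x),v\rangle+\frac{C_2}qt^q .$$

Taking the supremum over the $v_i$ gives $t\,|F'(x)-F'(y)|\le D(x,y)+C_2t^q/q$. Choose $C_2t^q=q'D(x,y)$, or let $t\to0$ if $D(x,y)=0$. This proves (8).

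In the situation of (9) we have $\langle F'(y),x-y\rangle\ge0$. Thus $D(x,y)\le F(x)-F(y)\le d_0$, and (8) applies.

Finally, convexity, (5), Hölder's inequality and (4) give

$$d(x)\le\langle F'(x),x-u\rangle\le C_1|F'(x)|_S\,\|x-u\|\le C_1|F'(x)|_S\Big(\frac pKd(x)\Big)^{1/p}.$$

Since $r=q'/p'$, this yields (10). □

### 3.3 Convergence of the asynchronous parallel method

Both theorems are stated in terms of one scalar sequence.

**Lemma 3.2** *Given $C^*>0$, define positive numbers $\varepsilon_n=\varepsilon_n(C^*)$ by $\varepsilon_0=d_0$ and $\varepsilon_n+\varepsilon_n^r/C^*=\varepsilon_{n-1}$. Then*

$$\varepsilon_n\le\begin{cases}\Big(\dfrac{C^*}{1+C^*}\Big)^nd_0, & p=q,\\[3mm]\Big(d_0^{1-r}+\dfrac{(r-1)\,n}{C^*+rd_0^{r-1}}\Big)^{-\frac{p(q-1)}{p-q}}, & p>q.\end{cases} \tag{11}$$

This is essentially [18, Lemma 3.2]. A short proof is given in the appendix.

**Theorem 3.3** *Let the assumptions of §3.1 and §3.2 hold. In Algorithm 2.1, let $0=t_0<t_1<\cdots$ be such that $\rho_i(k)\ge t_{n-1}$ for all $i$, all $n\ge1$ and all $k\ge t_n$. Then*

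$$d_k\le\varepsilon_n(\kappa/\alpha_{\min}),\qquad\forall k\ge t_n .$$

*Proof.* The case $n=0$ holds because $u^k\in B$. Assume the claim for $n-1$ and let $k\ge t_n$. Put $z_0^k=u^{k-1}$. Then $d(z_i^k)\le\varepsilon_{n-1}$ for $i=0,\dots,m$. By (3), the linear terms cancel in the following sum:

$$\sum_{i=0}^m\alpha_iD(z_i^k,u^k)=\sum_{i=0}^m\alpha_id(z_i^k)-d_k\le\varepsilon_{n-1}-d_k .$$

In particular $D(z_i^k,u^k)\le\bar d$ for $i\ge1$. Since $F'(z_i^k)$ vanishes on $V_i$, (8) gives $\|g_k\|_i\le\gamma D(z_i^k,u^k)^\theta$. Using $\sigma'\ge q'$, we get

$$|g_k|^{q'}\le\sum_{i=1}^m\|g_k\|_i^{q'}\le\frac{\gamma^{q'}}{\alpha_{\min}}(\varepsilon_{n-1}-d_k).$$

By (10), $d_k+\alpha_{\min}d_k^r/\kappa\le\varepsilon_{n-1}$. The left side increases with $d_k$, so $d_k\le\varepsilon_n$. □

Such indices $t_n$ exist whenever $\rho_i(k)\to\infty$ for every $i$. However, the constant contains $1/\alpha_{\min}\ge m$, and the slowest subspace sets the pace. The next method addresses both points.

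### 3.4 Convergence of the asynchronous successive method

Consider an update $k$ in which step 4 is entered. Put $y^{-1}=u^{k-1}$, let $y^0$ be the result of step 3, and let $y^1,y^2,\dots$ be the points produced in step 4. Set

$$c_0=k-1,\qquad J_l=J(\omega_{k-1},\omega(y^{l-1})),\qquad c_l=\ell(J_l),\quad l\ge1 .$$

Each $y^l$, $l\ge0$, minimizes $F$ over a convex set containing both $y^{l-1}$ and $u^{c_l}$.

**Lemma 3.4** *Step 4 terminates. During the first $k$ updates it performs at most $k$ line searches in total.*

*Proof.* The numbers $\omega(y^l)$ are nondecreasing, so $J_1\subset J_2\subset\cdots$ and $c_0\ge c_1\ge\cdots\ge0$. Hence the loop stops after some number $L\ge0$ of searches, with

$$c_0>c_1>\cdots>c_L=c_{L+1},\qquad u^k=y^L,\qquad J_{L+1}=J(\omega_{k-1},\omega_k).$$

We claim that $c_0,\dots,c_{L-1}$ do not occur in the corresponding list of a later update $k'$. An index $c\le k-1$ in that list equals $\ell(J)$ for some $J\ni\omega_{k'-1}$. This $J$ also contains $\omega_c$, and therefore $\omega_{k-1}$ and $\omega_k$. So $J\supset J_{L+1}$ and $c\le c_L$, which proves the claim. Charging the $L$ searches to $c_0,\dots,c_{L-1}$, we charge each index at most once. □

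The next lemma is the key estimate. Its constant does not depend on $t-s$.

**Lemma 3.5** *The iterates of Algorithm 2.2 satisfy*

$$|g_t-g_s|\le17q'\gamma\,(\omega_t-\omega_s)^\theta,\qquad\forall\,0\le s\le t. \tag{12}$$

*This remains true if the $e^k\in V_{i(k)}$ in step 2 are chosen arbitrarily.*

*Proof.* Put $b=\sum_{j\ge0}2^{-j\theta}$. Since $1-2^{-x}\ge x/2$ on $[0,1]$, we have $b\le2q'$.

*Step 1: one update.* Let $\delta=\omega_k-\omega_{k-1}>0$. Applying (9) to $u^{c_L}$ and $y^L=u^k$ gives

$$|g_k-g_{\ell(J)}|\le\gamma|J|^\theta\qquad\text{for }J=J(\omega_{k-1},\omega_k). \tag{13}$$

Next put $\delta_l=\omega(y^l)-\omega_{k-1}$. Then $\delta_l\le\delta$ and $\delta_l<|J_{l+1}|$, and (9) gives

$$|F'(y^l)-F'(y^{l-1})|\le\gamma\delta_l^\theta,\qquad0\le l\le L .$$

Suppose $L\ge3$. The indices $c_1,\dots,c_L$ are distinct, so the inclusions $J_1\subset\cdots\subset J_L$ are strict. In particular $\omega(y^{L-1})\notin J_{L-1}$. Since $\omega_{k-1}$ lies in the left half of $J_{L-1}$, it follows that $|J_{L-1}|<2\delta$. Therefore

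$$\delta_l<|J_{l+1}|\le2^{-(L-2-l)}|J_{L-1}|<2^{-(L-3-l)}\delta,\qquad0\le l\le L-3 .$$

For any $L$, at most three further values of $l$ remain, and for these we use $\delta_l\le\delta$. Summing over $l$ gives

$$|g_k-g_{k-1}|\le(3+b)\gamma\,(\omega_k-\omega_{k-1})^\theta . \tag{14}$$

*Step 2: one dyadic interval.* We claim that

$$|g_k-g_{\ell(J)}|\le b\gamma|J|^\theta\qquad\text{for every dyadic }J\ni\omega_k . \tag{15}$$

Let $J=I_0\supset I_1\supset\cdots$ be the successive halves containing $\omega_k$. Suppose that $l=\ell(I_{j+1})$ differs from $\ell(I_j)$. Then $\ell(I_j)\le l-1$, so $\omega_{l-1}\in I_j\setminus I_{j+1}$. Hence $J(\omega_{l-1},\omega_l)=I_j$, and (13) gives

$$|g_{\ell(I_{j+1})}-g_{\ell(I_j)}|\le\gamma\,2^{-j\theta}|J|^\theta .$$

This also holds when the two indices agree. For large $j$ we have $\omega_{\ell(I_j)}=\omega_k$, and thus $u^{\ell(I_j)}=u^k$. Summing over $j$ proves (15).

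*Step 3: any two iterates.* We may assume $\delta=\omega_t-\omega_s>0$. Let $J\ni\omega_s$ and $J'\ni\omega_t$ be dyadic intervals of the same length, with $\delta\le|J|<2\delta$. They are equal or adjacent. If they are equal, (15) gives $|g_t-g_s|\le4b\gamma\delta^\theta$. Otherwise let $l=\ell(J')$. Then $s<l\le t$ and $\omega_{l-1}\in J$. By (14) and (15),

$$\begin{aligned}|g_t-g_s|&\le|g_t-g_l|+|g_l-g_{l-1}|+|g_{l-1}-g_{\ell(J)}|+|g_{\ell(J)}-g_s|\\&\le3b\gamma(2\delta)^\theta+(3+b)\gamma\delta^\theta\le(7b+3)\gamma\delta^\theta .\end{aligned}$$

Since $7b+3\le17q'$, the lemma follows. □

Different subspaces see the gradient at different times. To combine these observations, define

$$\Lambda=\sum_{j=0}^\infty\min(2^j,m)^{1/\sigma'}\,2^{-j\theta}\ \ge1 . \tag{16}$$

The terms with $2^j<m$ are at most $1$, and the others sum to at most $b$. Also, the $j$-th term is at most $2^{-j(1/\sigma-1/q)}$. Hence

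$$\Lambda\le1+2q'+\log_2m,\qquad\text{and}\qquad\Lambda\le\frac{2q\sigma}{q-\sigma}\quad\text{if }\sigma<q . \tag{17}$$

**Lemma 3.6** *Let $S\subset\{1,\dots,m\}$ and let $s\le l_i\le t$ for $i\in S$. If (12) holds, then*

$$\Big(\sum_{i\in S}\|g_{l_i}-g_t\|_i^{\sigma'}\Big)^{1/\sigma'}\le17q'\Lambda\gamma\,(\omega_t-\omega_s)^\theta .$$

*Proof.* We may assume $\Delta=\omega_t-\omega_s>0$. Bisect $[\omega_s,\omega_t]$ repeatedly, assigning each midpoint to the right half. Level $j$ consists of $2^j$ cells of length $2^{-j}\Delta$. Let $\pi_j(i)$ be the largest $l\le t$ such that $\omega_l$ lies in the same cell of level $j$ as $\omega_{l_i}$. Then $\pi_0(i)=t$, and $u^{\pi_j(i)}=u^{l_i}$ for large $j$. Thus

$$g_{l_i}-g_t=\sum_{j\ge0}h_{ij},\qquad h_{ij}=g_{\pi_{j+1}(i)}-g_{\pi_j(i)} .$$

Let $I$ be a cell of level $j$. If $\omega_{l_i}$ lies in its right half, then $h_{ij}=0$. For all $i$ with $\omega_{l_i}$ in its left half, $h_{ij}$ is one and the same functional $h_I$, and $|h_I|\le17q'\gamma(2^{-j}\Delta)^\theta$ by (12). At most $\min(2^j,m)$ cells occur in this way, so

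$$\sum_{i\in S}\|h_{ij}\|_i^{\sigma'}\le\sum_I|h_I|^{\sigma'}\le\min(2^j,m)\,\big(17q'\gamma\,2^{-j\theta}\Delta^\theta\big)^{\sigma'} .$$

Minkowski's inequality completes the proof. □

We say that $i$ is *served* in $[s,t]$ if there is a $k$ with $i(k)=i$ and $s\le\rho(k)<k\le t$. The interval $[s,t]$ is a *round* if the set of indices served in it is stable. Put

$$P=\min\Big(m,\ \sup_{l\ge1}\#\{k:\ \rho(k)<l\le k\}\Big).$$

Without delays $P=1$. If each processor handles one local problem at a time, $P$ is at most the number of processors, whatever the delays.

We also allow step 2 to be replaced by any choice of $e^k\in V_{i(k)}$ such that, for a fixed $\eta\in(0,1]$,

$$-\langle g_{\rho(k)},e^k\rangle\ge\eta\,\|g_{\rho(k)}\|_{i(k)}\|e^k\|,\qquad e^k\ne0\ \text{ unless }\ \|g_{\rho(k)}\|_{i(k)}=0 . \tag{18}$$

**Theorem 3.7** *Let the assumptions of §3.1 and §3.2 hold. For Algorithm 2.2, set*

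$$\Theta=\begin{cases}17q'\Lambda+P^{1/\sigma'}&\text{for exact local solves},\\52q'\Lambda/\eta&\text{for corrections satisfying (18)},\end{cases}\qquad C^*=\kappa\,\Theta^{q'} .$$

*Then the following hold for every ordering and all delays.*

1. *If $s<t$ and $S$ is the set of indices served in $[s,t]$, then*
$$|g_t|_S\le\gamma\,\Theta\,(d_s-d_t)^{1/q'} . \tag{19}$$
*In particular, every round $[s,t]$ satisfies*
$$d_t^{\,r}\le C^*(d_s-d_t). \tag{20}$$

2. *If $0=t_0<t_1<\cdots<t_n$ and each $[t_{j-1},t_j]$ is a round, then $d_k\le\varepsilon_n(C^*)$ for all $k\ge t_n$. By (11), this bound is geometric in $n$ if $p=q$ and is $O(n^{-p(q-1)/(p-q)})$ if $p>q$.*

*Proof.* Put $\Delta=d_s-d_t=\omega_t-\omega_s$. For each $i\in S$, choose an update $k_i$ which serves $i$, and write $l_i=\rho(k_i)$. The $k_i$ are distinct. Lemma 3.6 gives

$$|g_t|_S\le17q'\Lambda\gamma\Delta^\theta+R,\qquad R=\Big(\sum_{i\in S}\|g_{l_i}\|_i^{\sigma'}\Big)^{1/\sigma'} .$$

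Suppose first that the solves are exact, and let $z=u^{l_i}+e^{k_i}$. Then $F'(z)$ vanishes on $V_i$, and $F(u^{k_i})\le F(z)$ by step 3. Hence (9) gives

$$\|g_{l_i}\|_i\le\gamma\big(F(u^{l_i})-F(z)\big)^\theta\le\gamma(\omega_{k_i}-\omega_{l_i})^\theta .$$

Each integer lies in at most $P$ of the intervals $(l_i,k_i]$. So the numbers $\omega_{k_i}-\omega_{l_i}$ sum to at most $P\Delta$, and each is at most $\Delta$. Since $\theta\sigma'\ge1$, we get $R\le\gamma P^{1/\sigma'}\Delta^\theta$. This proves (19) for exact solves.

Suppose next that (18) holds. Let $w$ minimize $F$ on $u^{k_i-1}+\mathbb Re^{k_i}$. Then $\langle F'(w),e^{k_i}\rangle=0$, and $F(u^{k_i})\le F(w)$ by step 3. By (18) and (9),

$$\eta\|g_{l_i}\|_i\le\|g_{l_i}-F'(w)\|_i\le\|g_{l_i}-g_t\|_i+\|g_t-g_{k_i-1}\|_i+\gamma(\omega_{k_i}-\omega_{k_i-1})^\theta .$$

Take the $\ell^{\sigma'}$ norm over $i\in S$. Lemma 3.6 applies to the first two terms on the right, and the increments in the third sum to at most $\Delta$. Thus $\eta R\le(34q'\Lambda+1)\gamma\Delta^\theta$, and (19) follows again.

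For a round, (20) follows from (19) and (10). It says that $d_{t_j}+d_{t_j}^r/C^*\le d_{t_{j-1}}$. By induction $d_{t_n}\le\varepsilon_n(C^*)$, and $d_k$ is nonincreasing. □

Under the hypotheses of [18] with $p>q$, (17) gives

$$\Lambda\le\frac{2pq}{(p-q)(q-1)} .$$

So for $P=1$ the constant $C^*$ depends only on $p,q,K,C_1,C_2$, in any order and with any repetitions. The exponent is $p(p+q-1)/q$ times that of [18, Theorem 3.4]. For $P=m$, the additional factor $P^{q'/\sigma'}\le m$ plays the role of the factor $1/\alpha_{\min}\ge m$ in [18, Theorem 3.3].

**Remark 3.1** Condition (18) removes $P$ from the bound. If $F'$ is $K$-strongly monotone and $L$-Lipschitz, exact solves satisfy it with $\eta=K/L$. Indeed, the correction $e$ at $w$ obeys $-\langle F'(w),e\rangle\ge K\|e\|^2$ and $\|F'(w)\|_i\le L\|e\|$. For general $p$ and $q$, a minimizer of $\langle F'(w),v\rangle+\|v\|^q/q$ over $V_i$ satisfies (18) with $\eta=1$.

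**Remark 3.2** Step 4 is responsible for the uniformity of the constant. For the plain successive method without delays, (9) and the inequalities of Minkowski and Hölder give

$$|g_t|_S\le\sum_{k=s+1}^t|g_k-g_{k-1}|\le\gamma(t-s)^{1/q}(d_s-d_t)^\theta .$$

This yields (20) with the constant $\kappa(t-s)^{1/(q-1)}$, which grows with the length of the round.

**Remark 3.3** Step 4 needs only the iterates $u^{\ell(J)}$ for which $J$ contains the current $\omega_k$. Let $\delta$ be the smallest positive increment $\omega_l-\omega_{l-1}$ so far. All such $J$ with $|J|\le\delta$ give the same iterate, and those with $|J|>d_0$ give $u^0$. Hence at most $3+\log_2(d_0/\delta)$ iterates have to be stored for this step.

## 4 Some applications

### 4.1 Linear problems

Let $F(v)=\frac12a(v,v)-\langle f,v\rangle$, where $a$ is symmetric, bounded and coercive, and use the energy norm. Then $p=q=\sigma=2$ and $K=1$, and exact solves satisfy (18) with $\eta=1$. For the full family of subspaces, the best value of $C_1^2C_2$ is the condition number of the additive Schwarz operator. By Theorem 3.7, each round of Algorithm 2.2 multiplies the energy error by at most

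$$1-\frac{c}{C_1^2C_2\,\log^2(2m)},$$

with an absolute constant $c>0$. A bound of this form is known for one cyclic sweep [6]. Here it holds for all orderings and delays, with no diagonal dominance or maximum principle.

### 4.2 Overlapping domain decomposition for nonlinear elliptic equations

For $1<s<2$, consider

$$F(v)=\frac1s\int_\Omega|\nabla v|^s\,dx-\langle f,v\rangle$$

on a finite element space $V\subset W_0^{1,s}(\Omega)$, with $\|v\|=\|\nabla v\|_{L^s}$ and $u^0=0$. We use the two-level decomposition of [18, §4], with mesh sizes $h$ and $H$, overlap proportional to $H$, and $N_c$ colours. The $V_i$ are the coarse space and the individual subdomain spaces, so subdomains of one colour need not wait for each other.

Subdomains of one colour are disjoint. Hence [18, Lemma 4.1] gives (5) with $\sigma=s$ and with $C_1$ independent of $h$, $H$ and $m$. By [18, (67), (69)],

$$\langle F'(v)-F'(w),v-w\rangle\ge\frac{c\,\|v-w\|^2}{(\|v\|+\|w\|)^{2-s}},\qquad\|F'(v)-F'(w)\|_{V'}\le C\|v-w\|^{s-1}.$$

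On $B$ we have $\|v\|^{s-1}\le s\|f\|_{W^{-1,s'}}$, so the first inequality gives (4) with $p=2$. Finite overlap gives $\|\sum v_i\|^s\le(N_c+1)^{s-1}\sum\|v_i\|^s$, so the second gives (6) with $q=s$. Thus $\kappa$ is independent of $h$, $H$ and $m$.

After $n$ rounds of Algorithm 2.2 the error is therefore $O(n^{-2(s-1)/(2-s)})$. For exact solves, $C^*\le C(\log^{s'}(2m)+P)$. For the second local problem in Remark 3.1, $C^*\le C\log^{s'}(2m)$, even if every subdomain has its own processor.

## 5 Appendix

*Proof of Lemma 3.2.* The case $r=1$ is immediate. For $r>1$, put $a=\varepsilon_{n-1}$ and $b=\varepsilon_n$. By convexity,

$$a^r\le b^r+ra^{r-1}(a-b)\le(C^*+rd_0^{r-1})(a-b).$$

Therefore

$$b^{1-r}-a^{1-r}\ge(r-1)\frac{a-b}{a^r}\ge\frac{r-1}{C^*+rd_0^{r-1}} .$$

Sum over $n$ and use $1/(r-1)=p(q-1)/(p-q)$. □

We close with three examples which limit possible improvements.

**Theorem 5.1**

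1. *Let $1<q\le2$ and $p>q$. There is a problem with $m=2$, satisfying our assumptions, for which both algorithms with exact solves have $d_k\ge c\,(k+1)^{-p(q-1)/(p-q)}$ under every schedule, with $c>0$.*
2. *If step 4 is omitted from Algorithm 2.2, no constant depending only on $K,C_1,C_2,m$ makes (20) true for all rounds. This is so even for $p=q=\sigma=2$, $m=5$ and no delays.*
3. *Let $p=q=\sigma=2$, $K=1/2$, $C_1=1$, $C_2=3/2$ and $P=1$. Any constant for which (20) always holds for Algorithm 2.2 grows at least like $\log^2m$.*

*Proof.* 1. Let $V=\mathbb R^2$, let $V_1,V_2$ be the axes, and take

$$F(x,y)=\frac1q|x-y|^q+\frac1p(|x|^p+|y|^p),\qquad u^0=(1,1).$$

Conditions (4) and (5) are clear. Condition (6) holds because $F'$ is Hölder continuous of order $q-1$ on bounded sets.

Put $\nu=(p-1)/(q-1)$. For fixed $y>0$, the minimizing $x$ is the positive root of $x+x^\nu=y$, which increases with $y$. The same holds with $x$ and $y$ interchanged. Define $b_0=1$ and $b_k>0$ by $b_k+b_k^\nu=b_{k-1}$. An update consists of minimizations parallel to an axis, started from earlier iterates, followed by convex combinations. By induction, $u^k$ lies in the convex set $\{x\ge b_k,\ y\ge b_k\}$. Moreover,

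$$b_k^{1-\nu}-b_{k-1}^{1-\nu}\le(\nu-1)b_k^{-\nu}(b_{k-1}-b_k)=\nu-1 .$$

Hence $d_k\ge\frac2p(1+(\nu-1)k)^{-p/(\nu-1)}$, and $p/(\nu-1)=p(q-1)/(p-q)$.

2. Kopecká and Müller [9] proved that there are three closed subspaces $L_1,L_2,L_3$ of a Hilbert space and a sequence $x_k$ which does not converge in norm, where each $x_k$ is the orthogonal projection of $x_{k-1}$ onto one of the $L_j$. For such a sequence, $\|x_k\|$ decreases to some $a>0$, and

$$\|x_k-x_{k-1}\|^2=\|x_{k-1}\|^2-\|x_k\|^2\to0 .$$

The sequence is not Cauchy. So for some $\epsilon\in(0,a/2)$ there are arbitrarily large $k<l$ with $\epsilon\le\|x_l-x_k\|\le2\epsilon$. For these pairs, the angle between $x_k$ and $x_l$ stays away from $0$ and $\pi$.

Take $F(v)=\frac12\|v\|^2$, $V_j=L_j^\perp$ for $j\le3$, $V_4=x_k^\perp$ and $V_5=x_l^\perp$. We may take $K=1$ and $C_2=5$. By the bound on the angle, $\{4,5\}$ is stable with $C_1$ independent of $k$ and $l$. Start at $x_k$, correct in $V_4$, follow $x_{k+1},\dots,x_l$, and correct in $V_5$. The first and last corrections vanish. This is a round, and it multiplies the error by $\|x_l\|^2/\|x_k\|^2$, which tends to $1$.

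3. The example is of the type used by Oswald [11]. Regard $V=\mathbb C^m$ as a real Hilbert space, let $\phi_j$ be the standard basis vectors, and put $V_j=\mathbb C\phi_j$. Define

$$A_{jj}=1,\qquad A_{jl}=\frac{\mathrm i}{2\pi(j-l)}\quad(j\ne l),\qquad f_j=\sum_{l\le j}A_{jl},$$

and $F(v)=\frac12v^*Av-\operatorname{Re}f^*v$. By Hilbert's inequality, the matrix with zero diagonal and entries $1/(j-l)$ elsewhere has norm at most $\pi$. So $A$ is Hermitian with spectrum in $[\frac12,\frac32]$, which gives the stated constants.

Start from $u^0=0$ and serve $1,\dots,m$ in order, without delay. We claim that $u^k=\phi_1+\cdots+\phi_k$. For this vector the $k$-th component of $Av-f$ vanishes, so by induction it is the result of step 3. On real vectors, $F(v)=\sum_j(\frac12v_j^2-v_j)$. Hence the same vector is the unique minimizer over the real span of $\phi_1,\dots,\phi_k$, and step 4 does not move it.

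It follows that $d_0-d_m=m/2$. On the other hand, $|f_j|\ge(\ln j)/(2\pi)$, so

$$d_0=\frac12f^*A^{-1}f\ge\frac13\|f\|^2\ge\frac1{12\pi^2}\sum_{j=1}^m\ln^2j .$$

Thus $d_m/(d_0-d_m)$ grows at least like $\log^2m$. □

The estimate of [18, Theorem 3.4] for the cyclic method has no logarithm when $p=q$. Its proof applies [18, (15)] to a triangular part of the double sum. A strengthened Cauchy–Schwarz inequality justifies this, but the last example shows that a bound on the full sum, which is all we have used, does not.
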